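# The price of stability for maximizing modularity in dynamic scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A community detection method for an evolving network should reassign few nodes when few edges change. We determine how much modularity this requirement costs when it must be met at every update, on power-law networks with exponent $\gamma>2$.

For deterministic algorithms that see only the current snapshot and reassign $o(n)$ nodes per update, the best approximation factor is $\Theta(\zeta(\gamma)/\zeta(\gamma-1))$, even with unlimited computation. As $\gamma\downarrow2$, every such algorithm returns modularity near 0 on some network whose optimum is near 1. The obstruction is topological. Randomized algorithms with a fixed seed face the same barrier if they reassign $o(\sqrt n)$ nodes in root mean square, and can escape it with $O(\sqrt{n\log n})$.

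Memory changes the answer. On networks without giant hubs, any static algorithm can be made adaptive with $O(1/\epsilon)$ reassignments per update, keeping half of its approximation factor up to an additive $\epsilon$. With unlimited computation, $1/2$ is exactly the best factor valid for all $\gamma>2$, even if all future updates are known. If a $\delta$ fraction of the volume may be reassigned at once, the exact factor is $(1+\delta^2)/2$.

**Keywords** Adaptive approximation algorithm · Community structure · Modularity · Recourse · Scale-free networks

## 1 Introduction

Social and communication networks change a few links at a time. Their communities are used for routing, worm containment and visualization, where every reassigned node has a cost. A detection method should therefore be *stable*: a small change in the network should cause only a small change in the output. The number of nodes reassigned per update is called the *recourse*.

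There are two common ways to follow an evolving network. A *memoryless* algorithm computes the communities from the current snapshot alone. An *adaptive* algorithm may also use what it computed before. In practice the first kind tends to be unstable, while the second tends to lose quality until it is refreshed from scratch.

Dinh et al. (2013) asked for an adaptive algorithm whose modularity stays provably close to the optimum at every time point. Their algorithm A³CS attaches low-degree nodes to their neighbors. On power-law networks with exponent $\gamma>2$, its factor is $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$. This tends to zero as $\gamma\downarrow2$, and many real networks have exponents close to 2. How much of the loss is forced by stability, and can a near-optimal structure be maintained with no refresh at all?

We answer these questions for both kinds of algorithms. All our impossibility results are unconditional and hold for simple graphs with an exact power-law degree sequence.

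1. **With memory, the price is a factor of two.** On networks without giant hubs, our algorithm Relay turns a static algorithm into an adaptive one with worst-case recourse $O(1/\epsilon)$. It loses at most a factor 2 and an additive $\epsilon$ (Theorem 1). With an exact, exponential-time static solver, this gives the factor $1/2-\epsilon$ for every $\gamma>2$. As $\gamma\downarrow2$, no algorithm with recourse $o(n)$ beats $1/2$, even if it knows the future (Theorem 2).
2. **Near-optimality requires an almost complete refresh.** If one update may reassign a $\delta$ fraction of the volume, the same two theorems hold with $(1+\delta^2)/2$ in place of $1/2$.
3. **Without memory, the factor of A³CS is optimal up to an absolute constant.** Take any deterministic memoryless algorithm with recourse $o(n)$. On some network with optimum $1-O(\gamma-2)$, it returns modularity $O(\gamma-2)$ (Theorem 3). Relay, in contrast, stays near 1 whenever its static algorithm does.
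4. **Randomization removes this barrier at recourse about $\sqrt n$.** With a seed shared across snapshots, the barrier persists for root-mean-square recourse $o(\sqrt n)$ (Theorem 3). It disappears at $O(\sqrt{n\log n})$ (Theorem 4).

The third result has a simple explanation. If a network is arranged around a circle, any division into arcs is excellent, but there is no continuous way to decide where to cut.

**Related work.** Static approximation algorithms for modularity are due to Dinh and Thai (2011), DasGupta and Desai (2013) and Kawase et al. (2016). García-Soriano and Miyauchi (2026) recently reached additive error 0.3790. Görke et al. (2013) studied the trade-off between modularity and smoothness experimentally, and Rossetti and Cazabet (2018) survey the instability problem.

Optimal partitions are known to be fragile (Good et al. 2010), although the optimal value is robust (McDiarmid and Skerman 2020). Closest to Theorem 2 is the overlap gap that Bhamidi et al. (2026) proved for modularity in the stochastic block model. It obstructs local search on a fixed graph. We use a gap of this type between two competing structures, and make it deep enough to match our algorithm.

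Memoryless recourse is a form of *sensitivity* (Varma and Yoshida 2023). Sensitivity lower bounds for constraint satisfaction problems have been derived from PCPs (Fleming and Yoshida 2024) and locally testable codes (Yoshida and Zhang 2026). They use the earth mover's distance, which constrains a randomized algorithm less than our measure does. Our deterministic bound uses the configuration space of necklace splitting (Alon 1987) and the theorem of Dold (1983). In spirit it resembles the impossibility theorems of Chichilnisky (1980) for social choice and Kleinberg (2002) for clustering.

Our algorithms borrow three ideas: periodic rebuilding (Gupta and Peng 2013), gradual replacement of one solution by another (Solomon and Solomon 2021), and entropy regularization for stability (Kumabe and Yoshida 2023).

**Organization.** Section 2 fixes the model. Section 3 presents Relay, and Sect. 4 shows that its factor is optimal. Section 5 treats memoryless algorithms. Section 6 concludes.

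## 2 Preliminaries

### 2.1 Network model

A network is a simple graph on a fixed set $V$ of $n$ nodes, with $m\ge n/2$ edges. Node $u$ has degree $k_u$, and $\Delta$ is the maximum degree. The *volume* of $U\subseteq V$ is $\sum_{u\in U}k_u$. Its *weight* $w(U)$ is its volume divided by $2m$.

For $\gamma>2$, prescribe degree $k$ for $\lfloor e^\alpha/k^\gamma\rfloor$ nodes, for each $k\ge1$ (Aiello et al. 2000). Add one node of degree one if the degree sum is odd. Let $\mathrm{PL}(\alpha,\gamma)$ be the set of all networks with these degrees, and put
$$\theta=1/\zeta(\gamma-1).$$
Then $n=\Theta(e^\alpha)$, $2m=(1+o(1))e^\alpha/\theta$ and $\Delta=o(m)$. We have $\frac{\gamma-2}{\gamma-1}<\theta<\min\{1,\gamma-2\}$, and $\zeta(\gamma)/\zeta(\gamma-1)$ lies between $\theta$ and $1.65\,\theta$.

Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise. The notation $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

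### 2.2 Community structure and quality measurement

A community structure is a partition $P$ of $V$. Let $e(C)$ be the number of edges inside $C$. The modularity of $P$ is
$$Q(G,P)=\sum_{C\in P}\frac{e(C)}m-\sum_{C\in P}w(C)^2 .$$
The two sums are the *coverage* and the *tax*. The maximum over $P$ is $Q_{\rm opt}(G)$.

For a symmetric matrix $X$ with entries in $[0,1]$, let $Q(G,X)$ be the mean of $X_{uv}$ over a uniform edge, minus its mean over two independent nodes drawn from $w$. This equals $Q(G,P)$ when $X$ indicates the pairs lying in a common community.

**Lemma 1** *Changing $r\le m/2$ edges changes the weight of any set by at most $2r/m$. It changes each of $Q(G,X)$, $Q(G,P)$ and $Q_{\rm opt}(G)$ by $O(r/m)$. Reassigning a set of weight $x$ changes $Q(G,P)$ by at most $4x$.*

*Proof* The edge changes move $w$ by at most $2r/m$ in total variation, and the uniform distribution on edges by $O(r/m)$. For the last claim, a uniform edge and an independent pair each meet the set with probability at most $2x$. ∎

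### 2.3 Dynamic network model

A dynamic network is a sequence $G^{(0)},G^{(1)},\dots$ in which each *update* changes at most four edges. This includes a *switch*, which replaces edges $uv,xy$ by $uy,xv$ and preserves all degrees. Larger batches can be processed in pieces.

The distance $\mathrm{dist}(P,P')$ is the least number of nodes that must be reassigned to turn $P$ into $P'$. Renaming a community is free. This distance is a metric.

### 2.4 Adaptive and memoryless algorithms

An *adaptive* algorithm outputs $P^{(t)}$ after seeing $G^{(0)},\dots,G^{(t)}$. It has *recourse* $s$ if $\mathrm{dist}(P^{(t-1)},P^{(t)})\le s$ for every $t$. It has *factor* $\rho$ if $Q(G^{(t)},P^{(t)})\ge\rho\,Q_{\rm opt}(G^{(t)})$ for every $t$.

A *memoryless* algorithm is a map $G\mapsto\mathcal A(G)$. A randomized one also reads a seed $\sigma$, which is the same for all snapshots. It has *root-mean-square (RMS) recourse* $s$ if
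$$\mathbb E_\sigma\,\mathrm{dist}(\mathcal A_\sigma(G),\mathcal A_\sigma(G'))^2\le s^2$$
whenever $G$ and $G'$ differ by one update.

A³CS uses its history. Restricting its rule to leaves, however, gives a memoryless algorithm with a factor of the same order.

**Lemma 2** *Call an edge pendant if it has an end of degree one, and take as communities the components of the graph of pendant edges. This rule has recourse $O(1)$ and modularity at least $\theta-o(1)$ on $\mathrm{PL}(\alpha,\gamma)$.*

*Proof* The pendant edges form a forest of stars. An update changes $O(1)$ of them, and adding or removing one edge of a star forest reassigns one node. There are at least $\lfloor e^\alpha\rfloor/2$ pendant edges, so the coverage is at least $\theta-o(1)$. Every community has volume at most $2\Delta$, so the tax is $o(1)$. ∎

## 3 Relay: an adaptive algorithm with bounded recourse

### 3.1 Gradual migration principle

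Let $P$ be the current structure and $P'$ a newly computed one, with disjoint sets of community names. For $U\subseteq V$, the *hybrid* $P_U$ gives the nodes of $U$ their names in $P'$ and all other nodes their names in $P$. We need an order of migration in which every hybrid is good. The next two lemmas each provide one.

**Lemma 3** *Let $J\ge5$ be an integer with $\Delta\le m/J^4$. In deterministic time $O(Jm)$, one can divide $V$ into classes $V_1,\dots,V_J$ such that every union $U$ of $tJ$ classes satisfies $|w(U)-t|\le1/J$ and*
$$Q(G,P_U)=(1-t)^2Q(G,P)+t^2Q(G,P')\pm O(1/J).$$

*Proof* Process the nodes in a fixed order. For $R\in\{P,P'\}$, call an edge an $R$-edge if it lies inside a community of $R$. When $u$ is reached, form a vector $x_u$ with the following coordinates:

- a volume coordinate, equal to $k_u$;
- for each $R$ and $C\in R$, a coordinate $(R,C)$, equal to $k_u$ if $u\in C$ and to 0 otherwise;
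- for each $R$, a coordinate $(R,+)$ counting the $R$-edges from $u$ to later nodes;
- for each $R$ and $b\le J$, a coordinate $(R,b)$ counting the $R$-edges from $u$ to earlier nodes in $V_b$.

Then $\|x_u\|^2\le5k_u^2$. Let $S_c$ be the sum of the vectors placed in $V_c$ so far, and let $S=\sum_cS_c$. Put $u$ into a class that minimizes $\langle S_c,x_u\rangle$. This takes time $O(J(k_u+1))$.

The choice increases $\sum_c\|S_c-S/J\|^2$ by
$$2\langle S_c-S/J,x_u\rangle+(1-1/J)\|x_u\|^2\le\|x_u\|^2 .$$
The final value is therefore at most $10\Delta m$. By Cauchy–Schwarz, $S_U=\sum_{u\in U}x_u$ satisfies
$$\|S_U-tS\|\le\sqrt{10J\Delta m}\le\sqrt{10}\,m/J^{3/2}. \tag{1}$$

The volume coordinate of (1) gives the bound on $w(U)$. The coordinates $(R,C)$ give
$$\sum_{C\in R} w(C\cap U)^2=t^2\sum_{C\in R}w(C)^2\pm O(1/J).$$
Applying (1) twice, the number of $R$-edges inside $U$ is
$$\begin{aligned}\sum_{V_b\subseteq U}S_U(R,b)&=t\sum_{V_b\subseteq U}S(R,b)\pm O(m/J)\\&=t\,S_U(R,+)\pm O(m/J)=t^2S(R,+)\pm O(m/J).\end{aligned}$$
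Here $S(R,+)$ is the total number of $R$-edges. Apply these estimates to $(P',U)$ and to $(P,V\setminus U)$, and add. ∎

**Lemma 4** *Let $q=\min\{Q(G,P),Q(G,P')\}$. If the nodes migrate one community of $P'$ after another, then every hybrid has modularity at least $1-3\sqrt{1-q}$.*

*Proof* We may assume $q\ge0$. The tax of a hybrid is at most the sum of the taxes of $P$ and $P'$. An edge covered by both $P$ and $P'$ is covered by the hybrid, unless it lies inside the community $C\in P'$ that is being moved. Such edges form a fraction at most $w(C)$, and $w(C)^2\le1-q$. Hence the modularity is at least $2q-1-\sqrt{1-q}\ge1-3\sqrt{1-q}$. ∎

### 3.2 Algorithm description

Relay uses a static algorithm $\mathcal S$ and an integer $J$.

**Algorithm 1. Relay**

1. Set $P=\mathcal S(G^{(0)})$.
2. Start a phase. Let $F$ be the current snapshot, $m$ its number of edges, and $\ell=\lfloor m/(20J)\rfloor$.
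3. During the next $\ell$ updates, keep the output fixed and compute $P'=\mathcal S(F)$ and $q=\min\{Q(F,P),Q(F,P')\}$. If $q/2\ge1-3\sqrt{1-q}$, order the nodes class by class, using Lemma 3 on $F$. Otherwise order them as in Lemma 4.
4. During the following $\ell$ updates, migrate all nodes in this order, $O(J)$ per update.
5. Set $P=P'$ and return to step 2.

There is also a variant for a budget $\delta\in(0,1]$. It always uses Lemma 3. With $j=\lceil J(1-\delta)/2\rceil+1$, it devotes a single update to moving all of $V_{j+1},\dots,V_{J-j}$, if there are any such classes.

### 3.3 Time complexity and guarantee

For the time bound, we assume that a deleted edge is specified by a pointer.

**Theorem 1** *Suppose that $\mathcal S$ is deterministic, runs in time $\tau(m)$ with $\tau$ nondecreasing, and returns modularity at least $g(Q_{\rm opt})$, where $g:[0,1]\to[0,1]$ is Lipschitz. Let $\epsilon,\delta\in(0,1]$. Suppose that every snapshot has $\Delta\le c_0m$, for a sufficiently small $c_0=c_0(g,\epsilon,\delta)>0$. Put $q_t=g(Q_{\rm opt}(G^{(t)}))-\epsilon$.*

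*(a) Relay has recourse $O_g(1/\epsilon)$. After step 1, its worst-case update time is $O_g(\tau(2m)/(\epsilon m)+1/\epsilon^2)$. At every time $t$,*
$$Q(G^{(t)},P^{(t)})\ge\max\{q_t/2,\ 1-3\sqrt{1-q_t}\}.$$

*(b) The variant reassigns weight at most $\delta$ per update, and its modularity at every time $t$ is at least $(1+\delta^2)q_t/2$.*

*Proof* Take $J=\lceil C_g/\epsilon\rceil$ for a large constant $C_g$. Since $n\le2m$, step 4 finishes in time with $O(J)$ moves per update. Step 3 spreads $\tau(m)+O(Jm)$ operations over $\ell$ updates. It works on a second copy of the graph, which is frozen in step 3 and catches up at double speed in step 4. This proves the recourse and time bounds.

A phase changes at most $8\ell\le0.4m/J$ edges, and $P$ was computed on the first snapshot of the previous phase (or on $F$ itself, in the first phase). By Lemma 1, at every time $t$ of the current phase,
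$$q\ge g(Q_{\rm opt}(G^{(t)}))-O_g(1/J).$$
Also, the modularities of any partition in $F$ and in $G^{(t)}$ differ by $O(1/J)$.

In the order of Lemma 3, the migrated set differs from a union of $xJ$ classes, for some $x$, by weight at most $2/J$. So the modularity in $F$ is at least
$$\tfrac12\big(1+(2x-1)^2\big)q-O(1/J). \tag{2}$$
In the other order, Lemma 4 applies. Both $q/2$ and $1-3\sqrt{1-q}$ have slope at least $1/2$ on $[-1,1)$. All errors are therefore absorbed by $\epsilon$, which proves (a).

In (b), the classes moved together have weight at most $\delta-1/J$ in $F$, and hence at most $\delta$ in the current snapshot. Every other update moves weight $O(J\Delta/m)\le\delta$. Every hybrid that is output has $|2x-1|\ge\delta-O(1/J)$, so (2) gives the claim. ∎

**Remarks.** If $\mathcal S$ is randomized, the bounds hold whenever the runs that produced $P$ and $P'$ met their guarantee. For example, one can take the best of several runs of the polynomial-time algorithm of Kawase et al. (2016), whose guarantee tends to 1 as $Q_{\rm opt}\to1$. The guarantee of Relay then tends to 1 as $Q_{\rm opt}\to1$ and $\epsilon\to0$.

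## 4 Adaptive approximation factor in scale-free networks

### 4.1 Networks with power-law degree sequences

Both of our impossibility results plant a small weighted graph inside a power-law network.

Let $H$ be a simple graph with $M$ arbitrarily oriented edges, and let $\Omega$ be a set of $T\ge2$ *types*. A *lift* of $H$ has node set $V(H)\times\Omega$. For every edge $uv$ of $H$, it chooses a permutation $\pi$ of $\Omega$ and joins $(u,a)$ to $(v,\pi(a))$ for all $a$.

All lifts of $H$ are simple and have the same degrees. Composing one permutation with a transposition is a switch. So any one permutation can be replaced using at most $T$ switches, passing only through lifts.

The *profile* of a partition is the family of probability vectors $\nu(a)$, $a\in\Omega$, with coordinates
$$\nu_C(a)=\frac1{2M}\sum_{u:\,(u,a)\in C}k_u .$$
For a symmetric doubly stochastic matrix $K$ on $\Omega$, define
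$$Q_K(\nu)=\frac1T\sum_{a,b}\Big(K(a,b)-\frac1T\Big)\langle\nu(a),\nu(b)\rangle .$$

We now choose $H$. Fix $D$ with $\sum_{k>D}k^{1-\gamma}\le\theta/8$. Let $H$ be a uniformly random simple graph with

- $2\lfloor(1-\theta/4)e^\alpha/(2T)\rfloor$ nodes of degree one, and
- $2\lfloor e^\alpha/(2Tk^\gamma)\rfloor$ nodes of degree $k$, for $2\le k\le D$.

A lift of $H$ leaves $\theta e^\alpha/4\pm O(1)$ of the prescribed degree-one nodes unused. The other unused nodes have total degree at most $\theta e^\alpha/8+O_{\gamma,T}(1)$. Make each of the latter the center of a star on unused degree-one nodes, and pair up the degree-one nodes that remain.

This *padding* is fixed once and for all. For large $\alpha$, it has weight at most $\theta/2$, and every padded lift belongs to $\mathrm{PL}(\alpha,\gamma)$. Deleting the padding changes the modularity of any partition by at most $2\theta$.

**Lemma 5** *Fix a distribution on permutations of $\Omega$ that is invariant under inversion, and let $K(a,b)=\Pr[\pi(a)=b]$. Let $G$ be the padded lift of $H$ whose permutations are drawn independently from this distribution. With probability $1-o(1)$, every partition $P$ of $G$, with profile $\nu$, satisfies*
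$$|Q(G,P)-Q_K(\nu)|\le\xi,\qquad\text{where }\xi=O\big(\theta+\theta^2\ln^2(T/\theta)\big).$$

*Proof* Generate $H$ by a uniform matching of its $2M$ half-edges. The degrees are bounded, so $H$ is simple with probability bounded away from zero (Bollobás 1980). It therefore suffices to prove the estimates below in this model.

For a half-edge $i$, let $u_i$ be its node, $i^*$ its partner, and $\pi_i$ the permutation read from $i$ to $i^*$. For a function $f$ on $V(H)\times\Omega$, put $\bar f(a)=\frac1{2M}\sum_if(u_i,a)$. Define
$$B(h,f)=\frac1{2MT}\sum_{i,a}h(u_i,a)\big[f(u_{i^*},\pi_i(a))-(K\bar f)(a)\big].$$
This bilinear form is symmetric, because $\pi_{i^*}=\pi_i^{-1}$ and $K$ is symmetric.

Give each community of $P$ an independent random sign, and let $\chi$ be the resulting $\pm1$ function. Then $\mathbb E B(\chi,\chi)$ is exactly the modularity of $P$ in the unpadded lift minus $Q_K(\nu)$. So it suffices to bound $|B(\chi,\chi)|$ for every sign function $\chi$.

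Call $u$ *high* if $k_u\ge T/\theta^2$, and *low* otherwise. Write $\chi=f+h$, with $f$ supported over the high nodes and $h$ over the low nodes. Then
$$B(\chi,\chi)=B(f+2h,f)+B(h,h).$$

*The second term.* For large $\alpha$ we have $2MT\ge e^\alpha/(3\theta)$. The low nodes therefore own a fraction
$$p\le3\theta\big(1+\ln(T/\theta^2)\big)$$
of the half-edges. With probability $1-o(1)$, a fraction $p^2+o(1)$ of the edges have two low ends. In that case $|B(h,h)|\le2p^2+o(1)$ for every $h$.

*The first term.* We have $|B(f+2h,f)|\le2Z(f)$, where
$$Z(f)=\frac1{2MT}\sum_{u,a}\Big|\sum_{i:\,u_i=u}\big[f(u_{i^*},\pi_i(a))-(K\bar f)(a)\big]\Big|.$$
Fix $f$, $u$ and $a$. Up to total variation $O(D^2/M)$, the $k_u$ inner summands are independent, with mean zero and variance at most one. Thus
$$\mathbb EZ(f)\le\frac1{2M}\sum_u\sqrt{k_u}+o(1)\le3\zeta(3/2)\,\theta+o(1).$$

Reveal the $M$ pairs, with their permutations, one at a time. Given two outcomes of a step, the usual switching couples their completions so that they differ in at most two pairs. This changes $Z(f)$ by at most $4/M$. Azuma's inequality gives
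$$\Pr[Z(f)>\mathbb EZ(f)+8\theta]\le e^{-2\theta^2M}.$$
There are at most $2M\theta^2/T$ high nodes, hence at most $2^{2\theta^2M}$ functions $f$. By the union bound, with probability $1-o(1)$ all of them have $Z(f)=O(\theta)$. ∎

### 4.2 Two competing community structures

Let $\Omega=[\kappa]\times[\kappa]$. A profile on $\Omega$ has the orthogonal decomposition
$$\nu(x,y)=\bar\nu+\nu_1(x)+\nu_2(y)+\nu_{12}(x,y),$$
where $\bar\nu=\mathbb E\nu$, $\nu_1=\mathbb E_y\nu-\bar\nu$ and $\nu_2=\mathbb E_x\nu-\bar\nu$. Let $a(\nu),b(\nu),c(\nu)$ be the root-mean-square Euclidean norms of $\nu_1,\nu_2,\nu_{12}$. Then $a^2+b^2+c^2\le1$.

For two profiles on a common set of names, put $d(\nu,\nu')=\frac12\mathbb E\|\nu(x,y)-\nu'(x,y)\|_1$. The next lemma says that, when $c$ is small, a profile that follows the rows is far from one that follows the columns.

**Lemma 6** *For all $\kappa$ and $\eta>0$ there is $\eta'>0$, independent of the number of communities, such that $c(\nu),c(\nu')\le\eta'$ implies*
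$$a(\nu)+b(\nu')\le1+d(\nu,\nu')+\eta .$$

*Proof* First suppose $c(\nu)=c(\nu')=0$. Then
$$\nu(x,y)=f_x+g_y,\qquad\nu'(x,y)=f'_x+g'_y .$$
Shift each coordinate so that its minimum over $x$ in $f$, and in $f'$, is zero. All four families of vectors are then nonnegative. Since $\|f_x\|_1+\|g_y\|_1=1$ for all $x,y$, the mass $s=\|f_x\|_1$ is constant. So is $s'=\|g'_y\|_1$.

Write $\wedge$ for the coordinatewise minimum. Then
$$1-d(\nu,\nu')=\mathbb E\|\nu\wedge\nu'\|_1\le(1-s)+(1-s')+\mathbb E\|f_x\wedge g'_y\|_1. \tag{3}$$
For independent nonnegative variables, $\mathbb E\min(X,Y)=\int_0^\infty\Pr[X>z]\Pr[Y>z]\,dz$. Let $\tilde x,\tilde y$ be independent copies of $x,y$. The AM–GM inequality gives
$$\mathbb E\|f_x\wedge g'_y\|_1\le\tfrac12\mathbb E\|f_x\wedge f_{\tilde x}\|_1+\tfrac12\mathbb E\|g'_y\wedge g'_{\tilde y}\|_1. \tag{4}$$

Let $z=s-\|f_x\wedge f_{\tilde x}\|_1\in[0,s]$. The positive and negative parts of $f_x-f_{\tilde x}$ each have mass $z$, so
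$$a(\nu)^2=\tfrac12\mathbb E\|f_x-f_{\tilde x}\|_2^2\le\mathbb Ez^2\le s\,\mathbb Ez .$$
Hence $2a(\nu)\le s+\mathbb Ez$, that is, $\frac12\mathbb E\|f_x\wedge f_{\tilde x}\|_1\le s-a(\nu)$. In the same way, the last term of (4) is at most $s'-b(\nu')$. Substituting in (3) gives $a(\nu)+b(\nu')\le1+d(\nu,\nu')$.

For the general case, sort the names $C$ by decreasing $\bar\nu_C+\bar\nu'_C$. Merge all names after the first $J$ into one. This has three effects.

- It does not increase $d$.
- It lowers $a^2$ and $b^2$ by at most $2\kappa^2/J$, because every merged coordinate was at most $2\kappa^2/J$ pointwise.
- It multiplies $c^2$ by at most $J+1$, because the new coordinate is one minus the sum of the others.

Fix $J$ with $2\kappa^2/J\le\eta^2/9$. The pairs of profiles with $J+1$ names form a compact set. By the exact case and continuity, such pairs satisfy the inequality with error $\eta/3$ once both values of $c$ are small enough. Undoing the merge costs at most $2\eta/3$. ∎

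### 4.3 The optimal factor

**Theorem 2** *For every $\epsilon\in(0,1)$ there is $\gamma_0>2$ such that, for every $\gamma\in(2,\gamma_0)$, there is $c_0>0$ with the following property. For all large $\alpha$, there is a sequence $G^{(0)},G^{(1)},\dots$ in $\mathrm{PL}(\alpha,\gamma)$ whose updates are switches, and which satisfies the following for every $\delta\in[0,1]$.*

*Let $P^{(0)},P^{(1)},\dots$ be any partitions, each obtained from the previous one by reassigning a set of weight at most $\delta$ and at most $c_0n$ further nodes. Then at some time $t$,*
$$Q(G^{(t)},P^{(t)})<\Big(\frac{1+\delta^2}2+\epsilon\Big)Q_{\rm opt}(G^{(t)}).$$

*Proof* Let $\eta=\epsilon/10$ and $\kappa=\lceil1/\eta\rceil$, and take $\eta'$ from Lemma 6. Put $\Lambda=\eta'^{-2}$ and $\lambda=1/((\Lambda+2)\kappa^2)$.

*The network.* Let $E(x,x')=\kappa\mathbf 1[x=x']-1$. For $s\in[0,1]^2$, define
$$K_s\big((x,y),(x',y')\big)=\frac{1+\lambda\big[s_1E(x,x')+s_2E(y,y')-\Lambda E(x,x')E(y,y')\big]}{\kappa^2}.$$
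This matrix is nonnegative, symmetric and doubly stochastic. Since $E/\kappa$ is the projection onto functions of mean zero,
$$Q_{K_s}(\nu)=\lambda(s_1a^2+s_2b^2-\Lambda c^2).$$
By Birkhoff's theorem, $K_s$ is the mean of a random permutation matrix. Since $K_s$ is symmetric, the distribution can be made invariant under inversion.

Each edge of $H$ independently draws permutations $\pi^0,\pi^1,\pi^2$ for $s=(1,0),(1,1),(0,1)$, and a uniform number $z\in(0,1)$. As a parameter runs from 0 to 2, the edge changes from $\pi^0$ to $\pi^1$ at $z$, and to $\pi^2$ at $1+z$. At any fixed parameter value this is a random lift with matrix $K_s$, where $\max\{s_1,s_2\}=1$.

Apply Lemma 5 at the multiples of $1/\lceil1/\theta\rceil$. With probability $1-o(1)$, its conclusion holds at all these values, and at most a $2\theta$ fraction of the edges of $H$ change between consecutive ones. Fix such an outcome, and carry out the changes by switches.

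Every snapshot $G$ now has an associated $s$, with $\max\{s_1,s_2\}=1$, such that
$$|Q(G,P)-\lambda(s_1a^2+s_2b^2-\Lambda c^2)|\le\xi+2\theta\le\lambda\eta\quad\text{for all }P. \tag{5}$$
The last inequality holds when $\gamma_0$ is close enough to 2, since $T=\kappa^2$ does not depend on $\gamma$. The first snapshot has $s=(1,0)$ and the last has $s=(0,1)$.

Dividing the nodes by $x$, or by $y$, shows that every snapshot has
$$Q_{\rm opt}\ge\lambda(1-1/\kappa-\eta)\ge\lambda(1-2\eta).$$

*The forced jump.* Put $\rho=(1+\delta^2)/2$, and suppose that the conclusion fails. Then $\rho+\epsilon\le1$. By (5), at all times
$$s_1a^2+s_2b^2-\Lambda c^2\ge\rho+\epsilon-3\eta>\tfrac12. \tag{6}$$
In particular $c\le\eta'$ throughout. Also $a>b$ at the start and $b>a$ at the end. Choose consecutive profiles $\nu,\nu'$ with $a(\nu)\ge b(\nu)$ and $b(\nu')\ge a(\nu')$.

Write $a=a(\nu)$ and $b=b(\nu)$. By (6), $a>1/2$. Lemma 6 for the pair $(\nu,\nu)$ gives $b\le1-a+\eta$, so $b^2\le(1-a)^2+2\eta$. Substituting in (6),
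$$(2a-1)^2\ge\delta^2+2\epsilon-10\eta=\delta^2+\epsilon .$$
Hence $2a-1\ge\delta+\epsilon/2$. The same bound holds for $b(\nu')$, so
$$a(\nu)+b(\nu')\ge1+\delta+5\eta. \tag{7}$$

On the other hand, $d(\nu,\nu')$ is at most the weight of the reassigned nodes in the unpadded lift. The nodes of the lift have degree at most $D$, and $\theta\le\eta$ by (5). So for small $c_0$,
$$d(\nu,\nu')\le\frac{\delta}{1-\theta/2}+\eta\le\delta+2\eta .$$
Lemma 6 now bounds the left side of (7) by $1+\delta+3\eta$, a contradiction. ∎

**Corollary 1** *Allow unlimited computation. For $\delta>0$, let $\rho(\gamma,\delta)$ be the supremum of the factors achieved on $\mathrm{PL}(\alpha,\gamma)$, for large $\alpha$, by adaptive algorithms that reassign weight at most $\delta$ per update. Define $\rho(\gamma,0)$ in the same way for recourse $o(n)$. Then, for $\delta\in[0,1]$,*
$$\inf_{\gamma>2}\rho(\gamma,\delta)=\lim_{\gamma\downarrow2}\rho(\gamma,\delta)=\frac{1+\delta^2}2 .$$

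*Proof* Apply Theorem 1 with an exact solver and error $\epsilon\theta$. Since $Q_{\rm opt}\ge\theta-o(1)$ by Lemma 2, we get $\rho(\gamma,\delta)\ge(1+\delta^2)/2$ for every $\gamma>2$. Theorem 2 gives the limit. ∎

**Remarks.** Theorem 2 concerns all sequences of partitions. It therefore applies to offline algorithms and to every run of a randomized algorithm. It forces a loss at some time point, not on average over time. The optimum of its networks is bounded below by a positive constant that depends on $\epsilon$, and this constant is small.

## 5 Memoryless algorithms in scale-free networks

### 5.1 A topological barrier

We use the following theorem of Dold (1983); see also Matoušek (2003, Sect. 6.2).

*Let a nontrivial finite group act on a $j$-connected space $X$, and act freely on the sphere $S^j$. Then there is no continuous equivariant map $X\to S^j$.*

We also use the standard fact that the join of $R+1$ nonempty finite sets is $(R-1)$-connected.

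**Theorem 3** *There is an absolute constant $C$ such that, for every $\gamma>2$, there is $c_0>0$ for which the following holds for all large $\alpha$. Let $\mathcal A$ be a memoryless algorithm on $\mathrm{PL}(\alpha,\gamma)$. Suppose that, under switches, $\mathcal A$ is either*

*(a) deterministic with recourse $s\le c_0n$, or*

*(b) randomized with RMS recourse $s\le c_0\sqrt n$.*

*Then some $G\in\mathrm{PL}(\alpha,\gamma)$ has*
$$Q_{\rm opt}(G)\ge1-C\theta\qquad\text{and}\qquad\mathbb E\,Q(G,\mathcal A(G))\le C\theta .$$

*Proof* We build a circular network, attach to each partition a vector that records where it cuts the circle, and show that a stable algorithm must sometimes make this vector nearly zero.

*Step 1: a circular network.* Let $L=\lceil1/\theta\rceil$, and let $T$ be a prime in $[L^3,2L^3]$. Take $\Omega=\mathbb Z_T$ and $\omega=e^{2\pi i/T}$.

Use the random permutation $a\mapsto a+U-U'$, where $U,U'$ are independent and uniform on $\{0,\dots,L-1\}$. Fix $H$ and a padded lift $G$ that satisfy Lemma 5. Since $T\le16/\theta^3$, we have $\xi=O(\theta)$.

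Divide $\mathbb Z_T$ into $L$ arcs of length at most $2T/L$, and group the nodes of the lift by the arc containing their type. Every shift has absolute value less than $L$. So at most $L^2$ of the $T$ edges over any edge of $H$ join different arcs. The tax is at most $2/L$. Allowing for the padding,
$$Q_{\rm opt}(G)\ge1-3/L-2\theta\ge1-5\theta .$$

*Step 2: every good partition has a direction.* For a partition $P$ of $G$ with profile $\nu$, let
$$z_{C,h}=\frac1T\sum_a\nu_C(a)\,\omega^{-ha}.$$
Then $\sum_C|z_{C,h}|\le1$ for every $h$.

The eigenvalues of $K$ are $\hat K(h)=|\mathbb E\,\omega^{hU}|^2\ge0$, and their sum is $T\Pr[U=U']=T/L$. Therefore
$$Q_K(\nu)=\sum_{h\ne0}\hat K(h)\sum_C|z_{C,h}|^2\le\frac TL\max_{C,\,h\ne0}|z_{C,h}|. \tag{8}$$

Let $\psi(z)$ have the same argument as $z$, and modulus $\max\{|z|-1/T,0\}$. This map is 1-Lipschitz and commutes with rotations. Define $\Phi(P)\in\mathbb C^{(T-1)^2}$ by
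$$\Phi_{h,j}(P)=\sum_{C\in P}\psi(z_{C,h})^j,\qquad1\le h,j\le T-1 .$$
The vector $\Phi(P)$ does not depend on the names of the communities.

For each $h$, reassigning one node changes at most two of the numbers $z_{C,h}$, each by at most $D/(2MT)$. Hence
$$\|\Phi(P)-\Phi(P')\|=O_\gamma\big(\mathrm{dist}(P,P')/n\big). \tag{9}$$

For each $h$, at most $T-1$ of the numbers $\psi(z_{C,h})$ are nonzero. By Newton's identities, if the first $T-1$ power sums of $T-1$ complex numbers vanish, then all the numbers vanish. By compactness, there is $\eta=\eta(T)>0$ such that $T-1$ numbers in the unit disc whose first $T-1$ power sums have modulus at most $\eta$ all have modulus at most $1/T$.

So $\|\Phi(P)\|\le\eta$ implies $|z_{C,h}|\le2/T$ for all $C$ and all $h\neq0$. By (8) and Lemma 5,
$$\|\Phi(P)\|\le\eta\quad\Longrightarrow\quad Q(G,P)\le2/L+\xi=O(\theta). \tag{10}$$

*Step 3: relabeling the circle.* Identify $V(H)$ with $\{1,\dots,N\}$. For $r\in\mathbb Z_T^N$, let $\varphi_r$ send $(u,a)$ to $(u,a+r_u)$ and fix the padding. The graph $G_r=\varphi_r(G)$ is again a padded lift of $H$, and it is isomorphic to $G$.

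Fix the seed, if there is one, and put
$$P_r=\varphi_r^{-1}(\mathcal A(G_r)),\qquad\Phi(r)=\Phi(P_r).$$
Then $Q(G_r,\mathcal A(G_r))=Q(G,P_r)$.

Adding 1 to every type is an automorphism of $G$, so $G_{r+\mathbf 1}=G_r$. Because $\mathcal A$ is memoryless, it returns the same partition for both. The profile of $P_{r+\mathbf 1}$ at $a$ is thus the profile of $P_r$ at $a+1$, and
$$\Phi_{h,j}(r+\mathbf 1)=\omega^{hj}\,\Phi_{h,j}(r). \tag{11}$$
Since $T$ is prime, the multipliers $\omega^{hj}$ define a free action of $\mathbb Z_T$ on the unit sphere of $\mathbb C^{(T-1)^2}$.

Suppose that $r$ and $r'$ differ in one coordinate. Then $G_r$ and $G_{r'}$ are joined by at most $DT$ switches, and $\varphi_r,\varphi_{r'}$ differ on $T$ nodes. By (9) and the triangle inequality,
$$\|\Phi(r)-\Phi(r')\|\le\beta,\qquad\text{where }\beta=O_\gamma\big((s+1)/n\big). \tag{12}$$
In case (b), inequality (12) holds in root mean square over the seed.

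*Step 4: deterministic algorithms.* Let $R=2(T-1)^2$, and let $X$ be the join of $R+1$ copies of $\mathbb Z_T$. A point $x\in X$ consists of lengths $t_0,\dots,t_R\ge0$ with sum 1, together with a value $a_i\in\mathbb Z_T$ for each $i$ with $t_i>0$. The group $\mathbb Z_T$ acts by adding a constant to all the values.

Cut $[0,N]$ into consecutive intervals of lengths $t_0N,\dots,t_RN$, and give the $i$th interval the value $a_i$. Independently for each $u$, let $r_u$ be the value at a uniform point of $[u-1,u]$.

The law of $r$ depends continuously on $x$. So $F(x)=\mathbb E\,\Phi(r)$ is continuous, and it is equivariant by (11). If $F$ had no zero, then $F/\|F\|$ would map the $(R-1)$-connected space $X$ equivariantly to $S^{R-1}$. Dold's theorem excludes this, so $F(x)=0$ for some $x$.

There are only $R$ cuts, so at most $R$ coordinates of $r$ are random. By (12), any two outcomes give values of $\Phi$ within $R\beta$ of each other. Their mean is zero, so every outcome has $\|\Phi(r)\|\le R\beta$. This is at most $\eta$ when $c_0$ is small and $\alpha$ is large. By (10), $G_r$ is the required network.

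*Step 5: randomized algorithms.* Choose $r$ uniformly from $\mathbb Z_T^N$. For every seed, (11) gives $\mathbb E_r\Phi(r)=0$. Let $r^{(u)}$ be $r$ with coordinate $u$ resampled. The Efron–Stein inequality and (12) give
$$\mathbb E_{\sigma,r}\|\Phi(r)\|^2\le\frac12\sum_{u=1}^N\mathbb E\|\Phi(r)-\Phi(r^{(u)})\|^2\le N\beta^2=O_\gamma\big((s+1)^2/n\big).$$
For small $c_0$ and large $\alpha$, this is at most $\theta\eta^2$. Then $\|\Phi(r)\|>\eta$ with probability at most $\theta$. By (10), the mean of $Q(G_r,\mathcal A_\sigma(G_r))$ over $r$ and $\sigma$ is $O(\theta)$. The same bound therefore holds for some fixed $r$. ∎

**Corollary 2** *For every $\gamma>2$, the best factor on $\mathrm{PL}(\alpha,\gamma)$, for large $\alpha$, of a deterministic memoryless algorithm with recourse $o(n)$ is $\Theta(\zeta(\gamma)/\zeta(\gamma-1))$, with absolute constants. The same holds for the expected modularity of randomized memoryless algorithms with RMS recourse $o(\sqrt n)$.*

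*Proof* Lemma 2 achieves $\theta-o(1)$. If $C\theta\le1/2$, Theorem 3 bounds the factor by $2C\theta$. Otherwise that bound is trivial. ∎

**Remarks.** Theorem 3(a) also covers smoothing over a window. Suppose a deterministic algorithm reads only the last $W$ snapshots and has recourse $s$. Holding each snapshot for $W$ steps yields a memoryless algorithm with recourse $Ws$, so the barrier applies when $Ws=o(n)$.

Hubs play no role in Theorems 2 and 3. Treat $\theta$ as any small constant, take $H$ regular of constant degree at least $T/\theta^2$, and omit the padding. The proof of Lemma 5 goes through with $p=0$, so both theorems also hold for regular graphs of large constant degree.

### 5.2 The randomized bound is nearly tight

**Theorem 4** *For every $\eta>0$ there are $\eta'>0$ and a randomized memoryless algorithm with RMS recourse $O_\eta(\sqrt{n\log n})$ whose expected modularity is at least $1-\eta$ on every network with $Q_{\rm opt}\ge1-\eta'$.*

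*Proof* Let $\mathcal X$ be the set of positive semidefinite $n\times n$ matrices with nonnegative entries and unit diagonal. This is the relaxation used by Kawase et al. (2016). Fix $\epsilon\in(0,1)$ and an integer $j\ge1$. Let $X_G$ maximize the strictly concave function
$$F_G(X)=Q(G,X)+\frac{\epsilon}{\ln n}\,S(X/n),\qquad S(Y)=-\operatorname{tr}(Y\ln Y),$$
over $\mathcal X$. Since $0\le S\le\ln n$, we have $Q(G,X_G)\ge Q_{\rm opt}-\epsilon$.

The seed consists of $j$ independent pairs $(g,g')$ of independent standard Gaussian vectors in $\mathbb R^n$. For each pair, form
$$\sqrt{1-\epsilon}\,X_G^{1/2}g+\sqrt\epsilon\,g' .$$
Two nodes share a community if their coordinates have the same sign in all $j$ of these vectors.

*Quality.* Each vector has covariance $\tilde X=(1-\epsilon)X_G+\epsilon I$. Put $q=Q(G,\tilde X)\ge Q_{\rm opt}-2\epsilon$; we may assume $q\ge0$.

Nodes $u,v$ share a community with probability $f(\tilde X_{uv})$, where $f(x)=(\frac12+\frac1\pi\arcsin x)^j$. On $[0,1]$ this function is increasing and convex, so $f(x)\le2^{-j}+x$.

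The mean of $\tilde X$ over edges is at least $q$, and its mean over independent pairs is at most $1-q$. By Jensen's inequality, the expected modularity is at least
$$f(q)-2^{-j}-(1-q).$$
This exceeds $1-\eta$ if we first take $j$ large and then take $\epsilon$ and $\eta'$ small.

*Recourse.* Let $G,G'$ differ by one update, and put $Y=X_G/n$ and $Y'=X_{G'}/n$. These matrices are positive definite, because moving from a singular matrix towards $I/n$ increases $S$ at an infinite initial rate.

Let $\mathcal D=\operatorname{tr}Y'(\ln Y'-\ln Y)$. Then $S(Y')=S(Y)-\operatorname{tr}[(Y'-Y)\ln Y]-\mathcal D$. First-order optimality of $X_G$ therefore gives
$$\frac{\epsilon}{\ln n}\,\mathcal D\le F_G(X_G)-F_G(X_{G'})=O(1/m).$$
The last bound holds because $X_{G'}$ maximizes $F_{G'}$, and $|F_G-F_{G'}|=O(1/m)$ by Lemma 1.

Expand $\mathcal D$ in eigenbases of $Y$ and $Y'$, and use $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. This yields $\mathcal D\ge\|Y^{1/2}-Y'^{1/2}\|_F^2$. Since $n\le2m$, the matrix $W=X_G^{1/2}-X_{G'}^{1/2}$ satisfies
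$$\|W\|_F^2=O(\epsilon^{-1}\ln n).$$

Consider one pair $(g,g')$ and condition on $g$. The nodes then change sign independently, and node $u$ does so with probability at most $|(Wg)_u|/\sqrt\epsilon$. The sum $\mu$ of these probabilities satisfies $\mu^2\le n\|Wg\|^2/\epsilon$. The number of sign changes thus has second moment at most
$$\mathbb E(\mu+\mu^2)=O(\epsilon^{-2}n\ln n).$$
Summing over the $j$ pairs gives RMS recourse $O(j\epsilon^{-1}\sqrt{n\ln n})$. ∎

## 6 Conclusion

On power-law networks with $\gamma>2$, the cost of stability depends on whether the algorithm remembers its past. For deterministic algorithms with sublinear recourse and no memory, the factor $\zeta(\gamma)/\zeta(\gamma-1)$ is optimal up to a constant. With memory and unlimited computation, the best factor valid for all $\gamma>2$ is $1/2$. It becomes $(1+\delta^2)/2$ when a $\delta$ fraction of the volume may be refreshed at once.

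Three questions remain open: the exact adaptive factor for a fixed $\gamma$, the best factor attainable with both bounded recourse and polynomial time, and whether the logarithm in Theorem 4 can be removed.

## References

Aiello W, Chung F, Lu L (2000) A random graph model for massive graphs. In: STOC

Alon N (1987) Splitting necklaces. Adv Math 63:247–253

Bhamidi S, Gamarnik D, van der Hofstad R, Litvak N, Prałat P, Skerman F, Tousinejad Y (2026) The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911

Bollobás B (1980) A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. Eur J Comb 1:311–316

Chichilnisky G (1980) Social choice and the topology of spaces of preferences. Adv Math 37:165–176

DasGupta B, Desai D (2013) On the complexity of Newman's community finding approach for biological and social networks. J Comput Syst Sci 79:50–67

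Dinh TN, Nguyen NP, Alim MA, Thai MT (2013) A near-optimal adaptive algorithm for maximizing modularity in dynamic scale-free networks. J Comb Optim. doi:10.1007/s10878-013-9665-1

Dinh TN, Thai MT (2011) Finding community structure with performance guarantees in complex networks. arXiv:1108.4034

Dold A (1983) Simple proofs of some Borsuk–Ulam results. Contemp Math 19:65–69

Fleming N, Yoshida Y (2024) Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744

García-Soriano D, Miyauchi A (2026) Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453

Good BH, de Montjoye YA, Clauset A (2010) Performance of modularity maximization in practical contexts. Phys Rev E 81:046106

Görke R, Maillard P, Schumm A, Staudt C, Wagner D (2013) Dynamic graph clustering combining modularity and smoothness. ACM J Exp Algorithmics 18

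Gupta M, Peng R (2013) Fully dynamic $(1+\epsilon)$-approximate matchings. In: FOCS

Kawase Y, Matsui T, Miyauchi A (2016) Additive approximation algorithms for modularity maximization. arXiv:1601.03316

Kleinberg J (2002) An impossibility theorem for clustering. In: NIPS

Kumabe S, Yoshida Y (2023) Lipschitz continuous algorithms for graph problems. In: FOCS

Matoušek J (2003) Using the Borsuk–Ulam theorem. Springer, Berlin

McDiarmid C, Skerman F (2020) Modularity of Erdős–Rényi random graphs. Random Struct Algorithms 57:211–243

Rossetti G, Cazabet R (2018) Community discovery in dynamic networks: a survey. ACM Comput Surv 51(2)

Solomon N, Solomon S (2021) A generalized matching reconfiguration problem. In: ITCS

Varma N, Yoshida Y (2023) Average sensitivity of graph algorithms. SIAM J Comput 52(4)

Yoshida Y, Zhang Z (2026) Sensitivity lower bounds via locally testable codes. arXiv:2606.31657
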